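# A Dichotomy for Semialgebraic Set Problems in Constant Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any yes/no question about a finite set of points in $R^d$, with $d$ fixed, that is semialgebraic for each input size. The set is given as a list of $n$ points, with repetitions allowed, and the machine is a probabilistic CRCW PRAM with real arithmetic and sign tests but no rounding. We prove that one of two cases holds. Either $n$ processors decide the question almost surely in constant time, or, for some $c>0$ and infinitely many $n$, time $t\le c\sqrt{\log n}$ requires $n^{1+c/t}$ processors. In the second case, sequential algorithms whose tests have bounded degree and involve boundedly many points need $\Omega(n\log n)$ tests for infinitely many $n$. The first case holds exactly when every input has a certificate consisting of boundedly many of its points and a semialgebraic set of bounded complexity.

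## 1. Introduction

A set problem asks whether a finite set of points in $R^d$ has a given property. The points may encode other objects, such as halfspaces or boxes. Megiddo [17] solved linear programming in fixed dimension in linear time. Alon and Megiddo [1], building on Clarkson's sampling scheme [7], solved it with $O(n)$ processors almost surely in constant time, which extended a known result on finding the maximum. Clarkson's scheme also applies to LP-type problems [16] and violator spaces [10], and Amenta [2] related the former to Helly-type theorems. All these results give sufficient conditions for a fast algorithm. Lower bounds have been proved for particular problems, such as element distinctness [3; 21] and piercing [23]. Here we determine exactly which semialgebraic set problems admit the performance obtained in [1].

Following [1], an event occurs *almost surely* if its probability is at least $1-e^{-n^\epsilon}$ for some $\epsilon>0$ and all large $n$. We assume only that the answer ignores order and repetitions, and that it is semialgebraic for each $n$. No monotonicity, convexity or objective function is assumed. We show that such a problem is solvable by $n$ processors almost surely in constant time if and only if both its positive and its negative instances have certificates of the kind that duality provides for linear programming.

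Every other problem is much harder. On a PRAM without rounding, it needs $n^{1+\Omega(1)}$ processors for constant time, and $\Omega(\sqrt{\log n})$ time with $O(n)$ processors. Sequentially, it needs $\Omega(n\log n)$ tests of bounded degree on boundedly many points. These bounds hold for infinitely many $n$, even for randomized algorithms that may err. So in this model of tests, a set problem solvable with $o(n\log n)$ tests is solvable with $O(n)$ tests, and by sampling. For example, deciding whether $n$ members of a semialgebraic family intersect falls in the easy case precisely when the family has a finite Helly number.

The closest earlier classification known to us is due to Kane, Livni, Moran and Yehudayoff [12]. They prove a dichotomy for the two-party communication needed to decide whether a sample is consistent with a hypothesis class, and relate it to short proofs of both answers. Their problems are monotone, and local computation is free in their model.

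Several of our tools are borrowed. The algorithm is a variant of those in [7; 1]. The construction of certificates uses the work of Knop, Lovett, McGuire and Yuan on sparse Boolean polynomials [13], the majority argument of Moran and Yehudayoff [18], and a $(p,q)$-theorem, which Chernikov and Simon [6] applied to a related definability question. The lower bounds use the reweighting method of Chazelle and Welzl [4] and a simulation in the spirit of Raz and McKenzie [22].

Section 2 defines certificates and the obstruction to them, which we call a free set. Section 3 constructs certificates when free sets are small, and Section 4 turns certificates into an algorithm. Section 5 proves the lower bounds when free sets are large. The theorem and two applications appear in Section 6. The published results that we use are stated in the Appendix.

## 2. Preliminaries

### 2.1 Set problems and machines

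Logarithms are to base 2, and $[\,\cdot\,]$ denotes the indicator of a condition. A subset of $R^d$ has *complexity* at most $K$ if membership in it is determined by the signs of at most $K$ real polynomials of degree at most $K$.

A *set problem* is a function $f$ from the finite subsets of $R^d$ to $\{0,1\}$ such that, for each $n$, the set
$$\{(x_1,\dots,x_n): f(\{x_1,\dots,x_n\})=1\}$$
is semialgebraic. An algorithm receives an arbitrary list $x_1,\dots,x_n$ and has to output $f(\{x_1,\dots,x_n\})$. Throughout, $f$ is fixed, and "constant" and "bounded" allow dependence on $f$.

In one step, a processor of our PRAM may read or write a cell, perform one of $+,-,\times,\div$ on reals, test the sign of a real, operate on integers, or draw $O(\log n)$ random bits. Addresses are integers, and no instruction converts a real to an integer. A program may contain finitely many real constants. Our algorithm tolerates any resolution of write conflicts. The lower bound also holds under the priority rule, and for programs that depend on $n$.

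An *$a$-local algorithm* is a randomized decision tree in which each test asks for the sign of a polynomial of degree at most $a$ in the coordinates of at most $a$ input points. Its cost is the worst-case number of tests.

**Proposition 2.1.** *A PRAM algorithm with $p$ processors and $t$ steps yields a $2^t$-local algorithm with $t$ rounds of $p$ tests each. The tests of a round depend only on the random bits and on the outcomes of earlier rounds.*

*Proof:* The random bits and the earlier outcomes determine all integers, all addresses, and the rational function of the input held in each real cell. After $j$ steps, such a function involves at most $2^j$ points, and its numerator and denominator have degree at most $2^j$. Its sign is the sign of their product, and a test is preceded by at most $t-1$ steps. ∎

### 2.2 Certificates and free sets

A set $U$ lies *between* $C$ and $J$ if it is finite and $C\subseteq U\subseteq J$. A *$K$-certificate* for a finite set $S$ is a pair $(C,J)$ such that

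(i) $C\subseteq S\subseteq J\subseteq R^d$;

(ii) $|C|\le K$, and $J$ has complexity at most $K$;

(iii) $f$ is constant on the sets between $C$ and $J$.

We say that $f$ *has certificates* if there is a $K$ for which every finite set has a $K$-certificate.

For a feasible system of linear inequalities, take $C=\emptyset$ and let $J$ consist of all inequalities satisfied by one feasible point. For an infeasible system, let $C$ be a minimal infeasible subsystem and let $J$ be the whole space.

A point $z$ is *pivotal* for a finite set $R$ if $f(R\,\triangle\,\{z\})\ne f(R)$. If moreover $z\in R$, it is a *pivotal member* of $R$. A finite set $X$ is *free* if for every $Y\subseteq X$ there is a finite $R\supseteq Y$ for which all points of $X\setminus Y$ are pivotal. We call $R$ a *witness* for $Y$. Every subset of a free set is free, and the pivotal members of any set form a free set.

For instance, let $f$ ask whether a red point coincides with a blue one. Any set $X$ of blue points is free: a witness for $Y$ consists of $Y$ and red copies of the points of $X\setminus Y$.

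### 2.3 Candidate sets

The next proposition replaces the continuum of possible sets $J$ by a short list. It is a form of the canonical triangulation of an arrangement.

**Proposition 2.2.** *For each $K$ there are $K'$ and $e$ with the following property. Every finite $B\subset R^d$ has a list of at most $(|B|+2)^e$ candidate sets of complexity at most $K'$. Each is computed in constant time from boundedly many points of $B$ and a bounded amount of discrete data. For every $J\supseteq B$ of complexity at most $K$, some candidate $J'$ satisfies $B\subseteq J'\subseteq J$.*

*Proof:* Let $\psi(z)\in R^N$ be the vector of monomials of degree at most $K$. Identify a polynomial $\varphi$ with its coefficient vector, so that $\varphi(z)=\varphi\cdot\psi(z)$. Let $\Psi$ consist of $\psi(B)$ and the $N$ unit vectors.

For a polynomial $\varphi$ in the description of $J$, consider all $\varphi'$ such that, for each $w\in\Psi$, the number $\varphi'\cdot w$ is zero or has the sign of $\varphi\cdot w$. They form a pointed polyhedral cone containing $\varphi$. Hence $\varphi$ is a positive combination of extreme rays $\varphi_1,\dots,\varphi_l$ with $l\le N$. Each ray is determined, up to orientation, by $N-1$ equations $\varphi'\cdot w=0$ with $w\in\Psi$.

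Call $z$ *decided* for $\varphi$ if $\varphi_1(z),\dots,\varphi_l(z)$ do not include both a positive and a negative number. In that case $\varphi(z)$ has the sign of $\sum_i\varphi_i(z)$. All points of $B$ are decided.

Let $J'$ be the set of points of $J$ that are decided for every polynomial in the description of $J$. Then $B\subseteq J'\subseteq J$. Moreover, $J'$ is determined by the rays and by the Boolean rule describing $J$. The list consists of the sets obtained from all choices of equations, orientations and rules. ∎

## 3. The construction of certificates

In this section we prove that $f$ has certificates if its free sets have bounded size.

### 3.1 The expansion

Let $W\subset R^d$ be finite. On subsets $S$ of $W$, the function $f$ is a unique multilinear polynomial in the variables $u_z=[z\notin S]$, $z\in W$. Equivalently,
$$f(S)=\sum_{I\subseteq W}c_I\,[S\subseteq I]=\sum_{I\subseteq W}c_I\prod_{z\in W\setminus I}u_z .\tag{1}$$
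Put $\mathcal I(W)=\{I:c_I\ne0\}$. We say that $f$ has *finite dimension* if the VC-dimension of $\mathcal I(W)$ is bounded independently of $W$.

**Proposition 3.1.** *If the free sets have bounded size, then $f$ has finite dimension.*

*Proof:* Given $m$, we find a free set of size $m$ inside any sufficiently large set $X$ that is shattered by some $\mathcal I(W)$.

Let $Q\subseteq X$ with $|Q|=m^2$, and set $u_z=0$ for $z\in X\setminus Q$. Some $I\in\mathcal I(W)$ has $X\setminus I=Q$. Hence the coefficient of $\prod_{z\in Q}u_z$ is a nonzero multilinear polynomial in the variables of $W\setminus X$. Give those variables Boolean values that keep it nonzero. What remains is a Boolean function of degree $m^2$. By Proposition 7.3(ii), there is a set $R_Q\supseteq X\setminus Q$ for which $m$ points of $Q$ are pivotal.

Order $X$, and color $Q$ by the ranks within $Q$ of these $m$ points. By Ramsey's theorem, there is an $H\subseteq X$ of size $(m+1)m^2+m$ whose $m^2$-subsets all have the same color, say $r_1<\dots<r_m$. Choose $m$ points of $H$ with $m^2$ further points of $H$ in each of the $m+1$ gaps, and call this set $X'$.

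Let $Z$ be a nonempty subset of $X'$. Using points from the gaps, we can extend $Z$ to an $m^2$-set $Q\subseteq H$ with $Q\cap X'=Z$, in which the points of $Z$ have ranks $r_1,\dots,r_{|Z|}$. Then $R_Q$ contains $X'\setminus Z$, and all points of $Z$ are pivotal for it. For $Z=\emptyset$ any superset of $X'$ is a witness. Thus $X'$ is free. ∎

For the rest of this section, assume that every $\mathcal I(W)$ has VC-dimension at most $D$, where $D\ge1$.

### 3.2 Cores

A *core* of $S$ is a subset $C$ such that $f$ is constant between $C$ and $S$.

**Proposition 3.2.** *There are constants $s,k\ge1$ such that every finite set has at most $s$ pivotal members and has a core of size at most $k$.*

*Proof:* Suppose $S$ has $m$ pivotal members. In (1) with $W=S$, set all other variables to 0. At most $(m+1)^D$ terms remain, by Proposition 7.2(i). Proposition 7.3(iii) now gives $m=O(\log^2(m+1))$, so $m$ is at most a constant $s$.

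Fix, here and in the next subsection, an integer $q\ge2^{D+1}$ with $(sq+1)^D<2^q$.

Let $\mathcal E$ consist of the minimal members of $\{S\setminus I: I\in\mathcal I(S),\ I\ne S\}$. By (1), every subset of $S$ that meets all members of $\mathcal E$ is a core. Also, for $E\in\mathcal E$,
$$f(S\setminus E)=c_S+c_{S\setminus E}\ne c_S=f(S).$$
No $q$ members of $\mathcal E$ have a full Venn diagram, by Proposition 7.2(i). By Proposition 7.2(iii), it therefore suffices to find a constant $p$ such that among any $p$ members of $\mathcal E$, some $q$ have a common point.

Suppose that no point lies in $q$ of $E_1,\dots,E_p\in\mathcal E$. Choose a minimal $W\subseteq S$ with $f(W\setminus E_i)\ne f(W)$ for all $i$. By minimality, each point of $W$ is a pivotal member of $W$ or of some $W\setminus E_i$. Hence $|W|\le(p+1)s$.

At most $psq^2$ pairs of the sets $E_i\cap W$ intersect. By Turán's theorem, at least $p/(2sq^2+1)$ of these sets are pairwise disjoint. The polynomial (1) for $W$ has at most $((p+1)s+1)^D$ terms. Proposition 7.3(iii) gives $p=O(\log^2p)$, which fails for a large constant $p$. ∎

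### 3.3 Obstacles

**Proposition 3.3.** *There is a constant $N$ with the following property. For all finite $C\subseteq W$, there are at most $N$ members of $\mathcal I(W)$ such that*

(i) *each of them contains $C$;*

(ii) *each is the trace on $W$ of a set whose complexity is bounded in terms of $|C|$;*

(iii) *$f$ is constant between $C$ and their intersection (which is $W$ if there are none).*

*Proof:* Say that a pair $(A,Z)$ of subsets of $W$ *identifies* $I$ if $I$ is the only member of $\mathcal I(W)$ that contains $A$ and is disjoint from $Z$. In that case (1) gives, for $z\in W$,
$$\sum_{Z'\subseteq Z}(-1)^{|Z'|}f(A\cup Z'\cup\{z\})=c_I\,[z\in I].$$
The left side is defined for all $z\in R^d$. The set on which it is nonzero has complexity bounded in terms of $|A|+|Z|$, and its trace on $W$ is $I$.

Let $D'$ be the constant of Proposition 7.2(iv). Let $\mathcal I'$ consist of the sets identified by pairs $(A,Z)$ with $C\subseteq A$ and $|A|+|Z|\le|C|+q+D'$. These sets satisfy (i) and (ii). Applying Proposition 7.2(iv) to a subfamily of $\mathcal I(W)$, we obtain:

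$(*)$ If $|Z|\le q$ and some member of $\mathcal I(W)$ contains $C$ and is disjoint from $Z$, then so does some member of $\mathcal I'$.

An *obstacle* is a minimal $E\subseteq W\setminus C$ with $f(C\cup E)\ne f(C)$. Its points are pivotal members of $C\cup E$, so $1\le|E|\le s$. By (1), for each $z\in E$ some member of $\mathcal I(W)$ contains $(C\cup E)\setminus\{z\}$ but not $z$. By $(*)$, the set
$$F_E=\{I\in\mathcal I':E\not\subseteq I\}$$
is nonempty. To prove (iii) it suffices to pierce all the sets $F_E$ with boundedly many members of $\mathcal I'$, since their intersection then contains no obstacle.

We apply Proposition 7.2(iii). Any $q$ obstacles cover at most $sq$ points. The Venn diagram of the corresponding sets $F_E$ therefore has at most $(sq+1)^D<2^q$ nonempty cells.

Now consider $p=2(sq)^3$ obstacles. If a point $z$ lies in $q$ of them, then a member of $\mathcal I'$ that misses $z$ lies in $q$ of the sets $F_E$.

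Otherwise, a greedy choice yields $2(sq)^2$ pairwise disjoint obstacles. Let $V$ be their union. On subsets $U$ of $V$, the function $f(C\cup U)$ changes when any one of these obstacles is added to the empty set. By Proposition 7.3(i), its degree is at least $sq$. Its polynomial is
$$\sum_{I\supseteq C}c_I\prod_{z\in V\setminus I}u_z,$$
so some $I\in\mathcal I(W)$ containing $C$ misses at least $sq$ points of $V$. These include points of $q$ different obstacles. Let $Z$ consist of one such point from each. By $(*)$, again $q$ of the sets $F_E$ have a common member.

Neither $p$ nor $q$ depends on $C$ or $W$, so the same is true of the piercing number. ∎

### 3.4 From samples to certificates

**Proposition 3.4.** *If $f$ has finite dimension, then it has certificates.*

*Proof:* The empty set has the certificate $(\emptyset,\emptyset)$. Let $S$ be nonempty. We first fix a finite $W\supseteq S$ and construct a certificate that is valid for subsets of $W$.

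Put $\epsilon=1/(4k)$. Let $\mu$ be any probability measure on $S$. Let $C\subseteq S$ be the union of a core of $S$ and an $(\epsilon/N)$-net, with respect to $\mu$, for the sets $S\setminus I$, $I\in\mathcal I(W)$. By Propositions 3.2 and 7.2(ii), $|C|$ may be taken to be bounded. Clearly $f(C)=f(S)$.

Each of the sets given by Proposition 3.3 contains the net, so it misses measure at most $\epsilon/N$. Intersecting their semialgebraic extensions, we obtain a set $J\supseteq C$ of bounded complexity such that $\mu(S\setminus J)\le\epsilon$ and
$$f(U)=f(S)\quad\text{for all $U$ between $C$ and $J\cap W$.}\tag{2}$$

Fix one such $J$ for each $C$ that arises. By the minimax theorem, there is a distribution on these pairs $(C,J)$ under which each $z\in S$ lies outside $J$ with probability at most $\epsilon$. As $z$ varies, the events "$z\notin J$" form a family of bounded VC-dimension, by Proposition 7.1. Take an $\epsilon$-approximation for this family. It is a list $(C_1,J_1),\dots,(C_l,J_l)$ of bounded length such that each point of $S$ lies outside at most $2\epsilon l$ of the $J_i$.

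Let $C^*=\bigcup_iC_i$, and let $J^*$ consist of all points of $R^d$ that lie outside at most $2\epsilon l$ of the $J_i$. Then $C^*\subseteq S\subseteq J^*$. The size of $C^*$ and the complexity of $J^*$ are at most a constant $K$, independent of $S$ and $W$.

Let $U$ lie between $C^*$ and $J^*\cap W$, and let $E$ be a core of $U$ with $|E|\le k$. Since $2\epsilon k<1$, some $J_i$ contains $E$. The set $C_i\cup E$ lies between $E$ and $U$, and also between $C_i$ and $J_i\cap W$. Hence
$$f(U)=f(C_i\cup E)=f(S),$$
so $(C^*,J^*)$ satisfies (2).

It remains to remove the dependence on $W$. By Proposition 2.2, we may shrink $J^*$ to a candidate for $S$ that contains $S$. There are only finitely many pairs $(C,J)$ in which $C\subseteq S\subseteq J$, $|C|\le K$, and $J$ is a candidate for $S$. Suppose that for each of them some $U$ between $C$ and $J$ has $f(U)\ne f(S)$. Let $W$ be the union of $S$ and these finitely many sets $U$. Then no pair satisfies (2), a contradiction. ∎

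## 4. The algorithm

Assume that every finite set has a $K$-certificate, and let $S$ be the input set. The algorithm repeatedly finds a certificate for a small sample, and counts for each input position how often its point lies outside the set $J$ found. It does not wait for a certificate of $S$ to appear. After a fixed number of iterations it takes a majority vote.

### 4.1 The base problem

**Proposition 4.1.** *Given a list $B$ of points, a certificate for $B$ of bounded size and complexity can be found deterministically in constant time with $(|B|+2)^{O(1)}$ processors.*

*Proof:* Try all pairs $(C,J)$ in which $C\subseteq B$, $|C|\le K$, and $J$ is a candidate from Proposition 2.2. At least one is a certificate. The inclusion $B\subseteq J$ is checked with $|B|$ processors and a concurrent write.

Given this inclusion, $f$ is constant between $C$ and $J$ if and only if
$$f(C\cup E)=f(C)\quad\text{for all }E\subseteq J\text{ with }|E|\le K.$$
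Indeed, every $U$ between $C$ and $J$ has a core $E$ of size at most $K$, and $f(U)=f(C\cup E)$. The displayed condition is a fixed first-order formula in the coordinates of $C$ and the coefficients describing $J$. By quantifier elimination, one processor can test it in constant time. A concurrent write then selects a successful pair. ∎

### 4.2 The iteration

Let $\nu=n^\alpha$, where $1/\alpha\ge12$ is an integer large enough that $n$ processors can solve a base problem on $O(\nu^4)$ points. We ignore rounding. Put $h=8/\alpha$ and $g=2Kh+1$.

Each position of the input has a processor and a counter, initially 0. The positions whose counters have the same value form a *class*. The algorithm performs $g$ iterations, each consisting of three steps.

(i) For each class and each rate $\pi=\nu^{-j/4}$, $0\le j\le4/\alpha$, every position in the class volunteers independently with probability $\pi$. We try to gather the volunteers by Proposition 7.4, which succeeds if there are at most $\nu$ of them. Let $B$ be the list of all points gathered.

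(ii) Find a certificate $(C,J)$ for $B$, and record the *vote* $f(C)$.

(iii) Every position whose point lies outside $J$ increments its counter.

If all counters are less than $h$ at the end, the algorithm outputs the majority of the votes. Otherwise it restarts. The numbers of classes and rates are bounded, so one attempt takes constant time. Inputs of bounded length are handled by evaluating $f$ directly.

**Proposition 4.2.** *The output is always correct.*

*Proof:* Let $(C^*,J^*)$ be a $K$-certificate for $S$. Consider an iteration in which $C^*\subseteq J$. Then $C\cup C^*$ lies between $C$ and $J$, and also between $C^*$ and $J^*$. So the vote $f(C)$ equals $f(S)$. Every wrong vote therefore increments a counter belonging to a point of $C^*$, and there are at most $Kh<g/2$ wrong votes. ∎

### 4.3 Probabilistic analysis

**Proposition 4.3.** *Almost surely the first attempt does not end in a restart.*

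*Proof:* Fix the history before an iteration, and consider a class of size $N$. We claim that almost surely at most $N\nu^{-1/4}$ of its counters are incremented.

If $N\le\nu$, the rate 1 puts the whole class into $B$, and none is incremented. Otherwise some rate satisfies $\nu^{1/2}\le\pi N\le\nu^{3/4}$. By Chernoff's bound, at most $\nu$ positions volunteer at this rate, except with probability $e^{-\Omega(\nu)}$. A fixed set of more than $N\nu^{-1/4}$ positions of the class contains no volunteer with probability at most $e^{-\nu^{1/4}}$. By Proposition 7.1, there are only $n^{O(1)}$ possibilities for the set of positions outside $J$. Since $B\subseteq J$, the claim follows.

Almost surely the claim holds for all classes in all iterations. Let $n_j$ be the number of counters that ever reach $j$. Then $n_{j+1}\le g\nu^{-1/4}n_j$, and so
$$n_h\le n\,g^h\nu^{-h/4}=g^h/n<1$$
for large $n$. ∎

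## 5. The lower bounds

In this section we assume that there are arbitrarily large free sets. We arrange part of a free set in pairs that polynomials seldom separate. We then hide a few second members of these pairs among many copies of the first members. A correct algorithm must inspect a constant fraction of the positions closely, and we show that a fast algorithm cannot.

### 5.1 Small witnesses

**Proposition 5.1.** *For infinitely many $m$, there is a free set of size $m$ in which every subset has a witness of size at most $2m^2$.*

*Proof:* Suppose first that the number of pivotal members of a set is unbounded. Given $m_0$, let $W$ be a smallest set with at least $m_0$ pivotal members. Let $X$ be the set of all of them, and put $m=|X|$. Then $W$ is a witness for every subset of $X$.

Fix distinct $x_1,\dots,x_{m_0}\in X$, and let $w\in W\setminus X$. By minimality, some $x_i$ is not pivotal for $W\setminus\{w\}$. Then
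$$f(W\setminus\{w,x_i\})=f(W\setminus\{w\})=f(W)\ne f(W\setminus\{x_i\}),$$
so $w$ is a pivotal member of $W\setminus\{x_i\}$. That set has fewer than $m_0$ pivotal members. Hence $|W|\le m+m_0^2\le2m^2$.

Suppose next that every set has at most $s$ pivotal members. Take any free set $X$ of size $m$, and a minimal witness $R$ for $Y\subseteq X$. Each point of $R\setminus X$ is a pivotal member of $R$ or of some $R\,\triangle\,\{z\}$ with $z\in X\setminus Y$, since otherwise it could be deleted. Thus $|R|\le m+(m+1)s$, which is at most $2m^2$ for large $m$. ∎

### 5.2 A tree of pairs

A polynomial *separates* a collection of points if its sign is not the same at all of them.

**Proposition 5.2.** *Let $\lambda$ be an integer, sufficiently large in terms of $d$, and let $L\ge1$. Let $X\subset R^d$ have $m$ points, where $\lambda^{(4d+2)L}\le m\le2^\lambda$. Then there is a complete tree of height $L$ and degree $r=2\lambda^{d+3}$ with the following properties.*

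(i) *Each leaf $v$ holds two points $y_v,z_v\in X$, and all these points are distinct. Each node $u$ has a representative $\rho(u)\in X$.*

(ii) *Let $u$ be an internal node and $\varphi$ a polynomial of degree at most $\lambda$. Let $v$ be a uniformly random leaf below $u$, and let $u'$ be the child of $u$ on the path to $v$. Then $\varphi$ separates $\rho(u'),y_v,z_v$ with probability at most $1/\lambda$.*

*Proof:* Let $\Phi$ contain one polynomial of degree at most $\lambda$ for each sign pattern on $X$. Applying Proposition 7.1 in the space of coefficients gives
$$\log|\Phi|\le(\lambda+1)^d\log(50m)\le\lambda^{d+2}.$$
Put $\kappa=(800\lambda^3)^d$ and $N_\ell=2(\kappa+r)^\ell$. For large $\lambda$ we have $N_L\le\lambda^{(4d+2)L}$. We show by induction that a tree of height $\ell$ can be built from any $N_\ell$ points of $X$, with $\rho(u)=y_v$ for some leaf $v$ below $u$. The case $\ell=0$ is trivial.

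For $\ell\ge1$, give each member of $\Phi$ weight 1, and build the $r$ subtrees in turn. For the next subtree, draw $16\lambda^2$ polynomials independently according to their weights. Call a pair of points *far* if the polynomials separating it carry more than a fraction $1/(8\lambda)$ of the weight. A far pair is separated by no drawn polynomial with probability at most $e^{-2\lambda}$, and there are at most $4^\lambda$ pairs. So we may fix a draw that separates all far pairs.

The drawn polynomials have at most $\kappa$ sign vectors, and at least $\kappa N_{\ell-1}$ points are still unused. Hence some $N_{\ell-1}$ unused points have the same sign vector, and no two of them are far. Build the subtree from these points, and call its root $u'$.

Let $\beta(\varphi)$ be the fraction of its leaves $v$ for which $\varphi$ separates $\rho(u'),y_v,z_v$. The weighted mean of $\beta$ is at most $1/(4\lambda)$. Multiply the weight of each $\varphi$ by $2^{\beta(\varphi)}\le1+\beta(\varphi)$. The total weight grows by a factor of at most $1+1/(4\lambda)$.

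After $r$ subtrees, the sum of the $r$ values of $\beta(\varphi)$ is therefore at most
$$\log|\Phi|+r\log\Big(1+\frac1{4\lambda}\Big)<\frac r\lambda$$
for every $\varphi$. This proves (ii) at the root. ∎

### 5.3 The simulation

Let $X$ be a free set from Proposition 5.1 with $m$ large, and put $n=m^9$. Consider an $a$-local algorithm for inputs of length $n$ that errs with probability at most $1/3$. By padding, we may assume that it makes exactly $T$ tests on every branch, feasible or not. We treat two cases together.

* *The parallel case.* The tests come in $t$ rounds, as in Proposition 2.1. We put $L=t$ and give the tests of round $\ell$ the *level* $\ell$.
* *The sequential case.* We put $L=1$ and give every test level 1.

Let $\lambda=\lfloor m^{1/((4d+2)L)}\rfloor$. We assume that $a\le\lambda$ and that Proposition 5.2 applies. Both assumptions are verified in the proof of Proposition 5.5. The tree has $M\le m/2$ leaves.

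**The inputs.** Let $Z$ be the set of all the points $z_v$, and let $R$ be a witness for $X\setminus Z$ with $|R|\le2m^2$. The input begins with a fixed list of $R\setminus Z$, whose entries we regard as constants.

Each of the remaining positions $i$, of which there are at least $n/2$, receives an independent uniformly random leaf $\tau_i$, its *type*. It holds $z_{\tau_i}$ if it is *marked* and $y_{\tau_i}$ otherwise. With probability $1-o(1)$, every type $v$ occurs $n_v\ge n/(4M)$ times. We then call the types *balanced*.

For each type $v$ that occurs, choose a uniformly random position $i_v$ of that type. Given a set $V$ of leaves, mark the positions $i_v$ with $v\in V$. Every $y_v$ belongs to $R\setminus Z$, so for balanced types the input represents the set $(R\setminus Z)\cup\{z_v:v\in V\}$. For $V_0=\{v:z_v\in R\}$ this set is $R$. For $V_0\,\triangle\,\{v\}$ it is $R\,\triangle\,\{z_v\}$, on which $f$ has the opposite value.

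**Guesses and alarms.** The simulation knows the random bits and all types. It learns whether a position is marked only by *opening* it, and initially all positions are closed. It takes the tests in order. The *arguments* of a test are the positions that it involves.

For a test of level $\ell$, give each open argument its true point. The *guess* is the sign obtained by giving each closed argument $i$ the point $\rho(u)$, where $u$ is the ancestor of $\tau_i$ at depth $\ell$. A *plausible assignment* instead gives each closed argument $i$ the point $y_{\tau_i}$, except that at most one of them receives $z_{\tau_i}$.

If every plausible assignment yields the guess, the simulation takes the guess as the outcome. Otherwise it raises an *alarm*, opens the arguments in a fixed order, and uses the true outcome. Let $A$ be the number of alarms when $V=V_0$.

**Proposition 5.3.** *If $Ta^2\le n^{3/2}$ and $n$ is large, then $\mathbb E A\ge n/(200a)$.*

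*Proof:* Fix the random bits, balanced types and a set $V$. The simulation follows the true computation unless some test has two closed marked arguments, say $i_v$ and $i_{v'}$. Until that moment, the run is the same as the run for $V\setminus\{v,v'\}$, which does not depend on $i_v$ or $i_{v'}$. The tests of the latter run involve at most $Ta^2$ pairs of arguments. Summing over $v$ and $v'$, the probability of such a test is at most
$$M^2\cdot Ta^2\Big(\frac{4M}{n}\Big)^2\le m^4n^{-1/2}=o(1).$$
So for every $V$, the simulation is correct with probability at least $2/3-o(1)$.

Fix a leaf $v$. The runs for $V_0$ and $V_0\,\triangle\,\{v\}$ have different outputs with probability at least $1/3-o(1)$. They agree until $i_v$ is opened, so the run for $V_0$ opens $i_v$ with at least that probability.

Until it opens $i_v$, this run agrees with the run for $V_0\setminus\{v\}$, which does not depend on $i_v$. Hence $i_v$ is among the first $\lfloor n_v/10\rfloor$ opened positions of type $v$ with probability at most $1/10$. It follows that, with probability at least $1/5$, the types are balanced and at least $n/(40M)$ positions of type $v$ are opened.

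Summing over $v$, the expected number of opened positions is at least $n/200$. An alarm opens at most $a$ of them. ∎

### 5.4 Counting the alarms

**Proposition 5.4.** *Let $\theta=a(a+1)/\lambda$ and $w\ge1$. In the parallel case,*
$$\mathbb E\,w^A\le(n+1)^M(1+w\theta)^T.$$
*In the sequential case, the same bound holds with an additional factor $3^T$.*

*Proof:* Fix the random bits. A *script* specifies a set $\Pi$ of at most $M$ positions and a set $\mathcal A\subseteq\{1,\dots,T\}$. In the sequential case it also specifies the $T$ outcomes. We claim that, for uniformly random types, the simulation with the fixed marks $\Pi$ has alarm set $\mathcal A$, and the specified outcomes if any, with probability at most $\theta^{|\mathcal A|}$. The actual run agrees with some script, so summing $(w\theta)^{|\mathcal A|}$ over all scripts proves the proposition.

To prove the claim, follow the script: open the arguments of exactly the tests in $\mathcal A$. We bound the probability that all these tests satisfy the condition for an alarm, revealing the types gradually.

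In the parallel case, we maintain that at the start of round $\ell$ we have revealed exactly the types of the open positions and the depth-$(\ell-1)$ ancestors of the other types. This information determines the tests of the round. Go through those that belong to $\mathcal A$ in order, revealing the types of their arguments.

Just before one of these tests, the types of its closed arguments are independent, and each is uniform below its known ancestor. Fix one of the at most $a+1$ plausible assignments, by specifying which closed argument, if any, receives its point $z_{\tau_i}$. Pass from the assignment defining the guess to this one by changing one argument at a time. When argument $i$ is changed, the test is a polynomial of degree at most $\lambda$ in that point, with coefficients independent of $\tau_i$. By Proposition 5.2(ii), its sign changes with probability at most $1/\lambda$. So the condition for an alarm has conditional probability at most $\theta$, and the revealed types determine whether it holds.

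At the end of the round, reveal the depth-$\ell$ ancestors of the remaining types. This determines all the guesses of the round, and hence the tests of the next one. Multiplying the conditional probabilities gives the claim.

In the sequential case the script itself determines all the tests. We reveal only the types of the positions that are opened, and the same estimate applies with $\ell=1$. ∎

**Proposition 5.5.** *There are a constant $c>0$ and an infinite set $\mathcal N$ such that the following hold for algorithms that err with probability at most $1/3$.*

(i) *For $n\in\mathcal N$, a PRAM algorithm with time $t\le c\sqrt{\log n}$ uses at least $n^{1+c/t}$ processors.*

(ii) *For each fixed $a$ and all large $n\in\mathcal N$, an $a$-local algorithm makes at least $(c/a)\,n\log n$ tests.*

*Proof:* Let $\mathcal N$ consist of the numbers $m^9$, with $m$ as in Proposition 5.1 and sufficiently large.

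(i) Suppose there are $p$ processors, so that $T=pt$ and $a=2^t$. If $Ta^2>n^{3/2}$, the bound is immediate. We have $\log\lambda=\Theta((\log n)/t)$. For small $c$ and large $n$, it follows that $\lambda\ge2^{10t}$, that $\lambda\ge\log m$, and that $\lambda$ is large. So the assumptions of Section 5.3 hold. Proposition 5.3, Proposition 5.4 with $w=2$, and Jensen's inequality give
$$\frac n{200a}\le\mathbb EA\le M\log(n+1)+3\theta pt .$$
The term $M\log(n+1)$ is $o(n/a)$. Hence $p=\Omega(n\lambda/(t8^t))$. Since $t8^t\le\lambda^{0.4}$, we get $p\ge n\sqrt\lambda\ge n^{1+c/t}$, for small $c$ and large $n$.

(ii) Here $\lambda=n^{\Omega(1)}$, so the assumptions hold for large $n$, and $\log(1/\theta)=\Omega(\log n)$. Again we may assume $Ta^2\le n^{3/2}$. Taking $w=1/\theta$ gives
$$\frac n{200a}\log\frac1\theta\le M\log(n+1)+T\log6,$$
and the bound follows. ∎

## 6. The dichotomy

The preceding sections combine to give the main result.

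**Theorem 6.1.** *For every set problem $f$, in the models of Section 2.1, exactly one of the following holds.*

(A) *The free sets have bounded size, and $f$ has certificates. An $n$-processor probabilistic CRCW PRAM solves $f$, always correctly, and almost surely in constant time.*

(B) *There are arbitrarily large free sets, and $f$ does not have certificates. For some $c>0$ and infinitely many $n$, every PRAM algorithm with error at most $1/3$ and time $t\le c\sqrt{\log n}$ uses at least $n^{1+c/t}$ processors. For each fixed $a$, every $a$-local algorithm with error at most $1/3$ makes $\Omega(n\log n)$ tests for infinitely many $n$.*

*Proof:* If the free sets have bounded size, then (A) follows from Propositions 3.1, 3.4, 4.2 and 4.3. Otherwise Proposition 5.5 gives the lower bounds. In that case $f$ cannot have certificates, since one attempt of the algorithm of Section 4 would contradict Proposition 5.5(i). ∎

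**Corollary 6.2.** *For a set problem $f$, allowing error $1/3$ in* (ii)–(v), *the following are equivalent.*

(i) *$n$ processors solve $f$, always correctly, almost surely in constant time.*

(ii) *$n^{1+o(1)}$ processors solve $f$ in constant time.*

(iii) *$O(n)$ processors solve $f$ in $o(\sqrt{\log n})$ time.*

(iv) *For some $a$, an $a$-local algorithm solves $f$ with $O(n)$ tests.*

(v) *For some $a$, an $a$-local algorithm solves $f$ with $o(n\log n)$ tests.*

(vi) *$f$ has certificates.*

(vii) *$f$ has finite dimension.*

*Proof:* In case (A) all seven statements hold, by Theorem 6.1 and Propositions 2.1 and 3.1. In case (B) all seven fail, by Theorem 6.1 and Proposition 3.4. ∎

### Two applications

Let $G\subseteq R^d\times R^{d'}$ be semialgebraic, and put $G_z=\{x:(z,x)\in G\}$. The *Helly number* of this family is the supremum of the sizes of its minimal finite subfamilies with empty intersection.

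**Corollary 6.3.** *The problem of deciding whether $\bigcap_{z\in S}G_z$ is empty is in case* (A) *if and only if the Helly number is finite.*

*Proof:* A minimal $S$ with empty intersection consists of pivotal members, so it is free. An infinite Helly number therefore gives case (B).

Suppose the Helly number is finite. An empty intersection has the certificate $(C,R^d)$, where $C$ indexes a minimal subfamily with empty intersection. An intersection containing $x$ has the certificate $(\emptyset,\{z:x\in G_z\})$. ∎

For example, fix $b$ and $j$, and ask whether $n$ axis-parallel boxes in $R^b$ can be pierced by $j$ points. Danzer and Grünbaum [8] showed that the corresponding Helly number is finite exactly when $b=1$, or $j\le2$, or $(b,j)=(2,3)$. These problems are in case (A), and all the others are in case (B).

The second application needs no monotonicity. Let $\chi$ be the additive Euler characteristic, in which an open cell of dimension $i$ counts $(-1)^i$.

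**Corollary 6.4.** *If $\chi(\bigcap_{z\in S}G_z)$ is bounded over all finite $S$, then $n$ processors can compute it almost surely in constant time.*

*Proof:* For each of its finitely many values, let $f(S)$ indicate that this value is taken. This is a set problem, because $\chi$ is definable in semialgebraic families [9, Chapter 4].

Given $W$, decompose $R^{d'}$ into cells compatible with the sets $G_z$, $z\in W$. Choose a point $x_\sigma$ in each cell $\sigma$, and let $I_\sigma=\{z\in W:x_\sigma\in G_z\}$. For $S\subseteq W$,
$$\chi\Big(\bigcap_{z\in S}G_z\Big)=\sum_\sigma(-1)^{\dim\sigma}[S\subseteq I_\sigma].$$
Now $f$ is a polynomial of bounded degree in this sum, and $[S\subseteq I][S\subseteq I']=[S\subseteq I\cap I']$. By the uniqueness of (1), each member of $\mathcal I(W)$ is an intersection of boundedly many sets $I_\sigma$. It is thus the trace of a set of bounded complexity. By Proposition 7.1, $f$ has finite dimension. ∎

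### Remarks

The words "infinitely many $n$" cannot be replaced by "all large $n$" in the sequential bound. Let $f(S)=1$ when $|S|$ belongs to a rapidly growing sequence $N_1<N_2<\cdots$. This problem is in case (B), yet $O(n\log N_j)$ comparisons suffice for $N_j\le n<N_{j+1}$.

The hard inputs contain repeated points, and problems that depend on multiplicities, such as majority, are not covered. The constants in case (A) are large, and for linear programming they do not improve on those of [1].

The parallel bound applies to all algorithms on the PRAM of Section 2.1, whereas the sequential bound applies only to local tests. We do not know whether it extends to arbitrary algebraic computation trees, or whether $\sqrt{\log n}$ can be increased.

## 7. Appendix

The published results used above are collected here.

**Proposition 7.1** ([14, Section 6.2]). *Any $h\ge1$ polynomials of degree at most $\delta\ge1$ in $N$ real variables have at most $(50\delta h)^N$ sign vectors. In particular, for fixed $d$ and $K$, the sets of complexity at most $K$ have polynomially many traces on a finite subset of $R^d$, and hence have bounded VC-dimension.*

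We say that $q$ sets have a *full Venn diagram* if all $2^q$ of its cells are nonempty.

**Proposition 7.2.** *In* (i), (ii) *and* (iv), *let $\mathcal F$ be a family of subsets of a finite set, of VC-dimension at most $D$.*

(i) ([14, Chapter 10]) *$\mathcal F$ has at most $(N+1)^D$ traces on any $N$ points, and no $2^{D+1}$ of its members have a full Venn diagram.*

(ii) ([24; 14]) *For every probability measure and every $\epsilon>0$, there are an $\epsilon$-net and an $\epsilon$-approximation of size bounded in terms of $D$ and $\epsilon$. The former is a set meeting every member of measure greater than $\epsilon$. The latter is a list of points whose empirical measure is within $\epsilon$ of the given measure on every member.*

(iii) ([15]; see also [6, Remark 7]) *For all $p\ge q$ there is an $N$ with the following property. Suppose that in a finite family of nonempty sets no $q$ members have a full Venn diagram, and that among any $p$ members some $q$ have a common point. Then $N$ points suffice to pierce the family.*

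(iv) ([5]) *There is a $D'$, depending only on $D$, such that if $\mathcal F$ is nonempty, then some member is distinguished from all the others by its trace on a set of at most $D'$ points.*

**Proposition 7.3.** *Let a Boolean function be represented by a real multilinear polynomial of degree $\delta$ with at most $\sigma$ terms, where $\sigma\ge2$.*

(i) ([19]) *If at some input there are $b$ disjoint blocks of variables such that flipping any one block changes the value, then $b\le2\delta^2$.*

(ii) ([11]) *At some input there are at least $\sqrt\delta$ variables such that flipping any one of them changes the value.*

(iii) ([13, Lemma 3.1]) *If the input in* (i) *is the zero vector, then $b=O(\log^2\sigma)$.*

**Proposition 7.4** ([20]). *Let $\nu\le n^{1/12}$. In constant time, a deterministic $n$-processor CRCW PRAM can either copy the occupied cells of an array of length $n$ into an array of length $O(\nu^4)$, or report correctly that more than $\nu$ cells are occupied.*
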